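\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\AND}{\operatorname{AND}}
\newcommand{\OR}{\operatorname{OR}}
\newcommand{\eps}{\varepsilon}

\title{Deciding Global Stability of Load Balancing\\via Distributed Gradient Descent Is EXPSPACE-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed Gradient Descent Load Balancing (DGD-LB) routes requests from frontends to distant backends using delayed gradients of a convex objective. Balseiro, Mirrokni, and Wydrowski gave a closed-form sufficient condition for its local stability and left the characterization of global stability open. We show that no efficiently checkable characterization exists. For any fixed step-size above an absolute constant, deciding global stability is EXPSPACE-hard when latencies are written in binary, and PSPACE-hard when they are polynomially bounded. This holds on bounded-degree networks with identical backends and equal arrival rates, in which no routing can overload a backend and the optimum is unique and locally stable.

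For the same step-sizes, we construct globally stable networks whose transients are exponentially long in a power of the largest latency. If one frontend and two backends may be larger than the rest, it is also EXPSPACE-hard to tell whether the long-run latency is always optimal or can be 40\% above optimal. Our proof builds logic gates from overflow traffic and uses flow conservation to control the trajectories that do not start from a valid encoding.
\end{abstract}

\section{Introduction}

Operators of global serving systems need to know that a load balancer will recover after an outage or a surge in demand. Such events leave the system far from equilibrium, where linearization gives no guidance. Network latencies make recovery delicate because frontends act on stale information and their requests arrive late.

\citet{bmw} proposed DGD-LB for this setting. They prove that its equilibria minimize average latency and give an explicit step-size condition for local stability. They also observe global convergence in experiments and pose its complete characterization as an open problem. This paper asks whether any tractable condition can provide that characterization, and answers in the negative.

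\subsection{Main Contributions}

We work in the original fluid model, with the hyperbolic processing rate functions used in its experiments. All our results concern step-sizes above a threshold $\eta_0$.

\begin{itemize}
\item \emph{Hardness of Global Stability}: Deciding whether DGD-LB converges from every initial state is EXPSPACE-hard (Theorem~\ref{thm:main}). The processing rate function, arrival rates, and step-size are constants, so the input consists only of the graph and the latencies. Unconditionally, every sufficient condition that can be checked in polynomial space misses some globally stable network.

\item \emph{Local Margins Do Not Help}: In our networks the optimum is locally asymptotically stable for all positive step-sizes. If capacities, arrival rates, and the step-size may depend on the instance, the loop gain that governs the local analysis can also be made arbitrarily small (Proposition~\ref{prop:gain}).

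\item \emph{Long Transients}: There are globally stable networks with $\operatorname{poly}(p)$ nodes and latencies $2^{O(p)}$ that still oscillate at time $2^{2^p}$ (Theorem~\ref{thm:slow}).

\item \emph{Hardness of Predicting Latency}: With one larger frontend and two larger backends, it is EXPSPACE-hard to distinguish optimal long-run latency from a loss of 40\% (Theorem~\ref{thm:latency}).
\end{itemize}

The main difficulty is that global stability quantifies over all initial conditions. These include histories in which signals are half on, alternate rapidly, or encode a zero and a one at once. Moreover, convexity rules out gates that rest in two different states. We resolve both issues by encoding bits as pulses of overflow traffic. Flow that raises the workload of one backend must be withdrawn from another, and we turn this fact into a filter that removes ambiguous signals along every trajectory.

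The constant $\eta_0$ is large and we have not optimized it. Our networks are sparse, and their latencies are long compared with service times. We prove lower bounds only and do not know whether global stability is decidable.

\subsection{Other Related Work}

In the absence of latencies, \citet{zhang} prove global convergence of a greedy marginal-rate policy. With latencies, the closest work after \citet{bmw} is \citet{dlb}, which describes a production deployment and obtains global performance guarantees from a Lyapunov function. It assumes that marginal costs grow slowly at large workloads. Theorem~\ref{thm:main} is insensitive to that assumption, since its proof uses only monotonicity of the processing rate above a fixed workload. Sufficient conditions for global stability are also known in congestion control; see, e.g., \citet{feng}.

Stability is undecidable for saturated linear systems \citep{blondel}, polynomial vector fields \citep{korda,shevchenko}, and multiclass queueing networks \citep{gamarnik}. It is NP-hard for linear systems with uncertain delays \citep{toker}. Verifying convergence is PSPACE-complete for interdomain routing \citep{fabrikant} and intractable for asynchronous best-response dynamics \citep{engelberg,jaggard}. Online gradient descent can encode PSPACE computations through its sequence of losses \citep{chatziafratis}. These reductions design the vector field, the policies, or the losses. We know of no earlier hardness result for DGD-LB, where the update rule is fixed and the objective is convex and constant in time.

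Several of our ingredients are standard. Representing a bit by two monotone signals goes back at least to \citet{goldschlager}, and restarting a machine with a counter is folklore. Delayed Boolean dynamics were studied by \citet{ghil}, and \citet{arecchi} view a long delay as a spatial dimension. The impossibility of avoiding intermediate values in continuous circuits is analyzed by \citet{marino}.

\section{Model}

We recall the model of \citet{bmw}. Frontend $i\in\mathcal F$ receives requests at rate $\lambda_i$ and sends a fraction $x_{ij}$ of them to an adjacent backend $j\in\mathcal B$, over an arc with latency $\tau_{ij}>0$. Backend $j$ has workload $N_j$ and an increasing concave processing rate $\ell_j$. Under DGD-LB with step-sizes $\eta_i$,
\begin{equation}\label{eq:model}
\begin{split}
\dot N_j(t)&=\sum_i\lambda_i x_{ij}(t-\tau_{ij})-\ell_j(N_j(t)),\\
\dot{\boldsymbol x}_i(t)&=\Pi\bigl(-\eta_i\boldsymbol g_i(t)\bigr),\qquad
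g_{ij}(t)=\frac1{\ell_j'(N_j(t-\tau_{ij}))}+\tau_{ij},
\end{split}
\end{equation}
where $\Pi$ projects onto the tangent cone of the probability simplex at $\boldsymbol x_i(t)$. An initial condition prescribes absolutely continuous workloads $N_j\ge0$ and routing probabilities for $t\le0$. It determines a unique solution \citep[Lemma~3]{bmw}.

The optimal static routing $(\boldsymbol N^*,\boldsymbol x^*)$ minimizes $\sum_jN_j+\sum_{ij}\lambda_ix_{ij}\tau_{ij}$ subject to $\sum_i\lambda_ix_{ij}=\ell_j(N_j)$, and $\OPT$ is its value. The \emph{cost} of a solution is the limit inferior of the time-average number of requests in service or in transit. By Little's Law it measures average latency. DGD-LB is \emph{globally stable} if the optimum is locally asymptotically stable and every solution converges to it.

We use the hyperbolic processing rate of a backend with $k$ servers and unit service time, $\ell(N)=\frac12(N+\log\cosh k-\log\cosh(k-N))$. It satisfies
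\begin{equation}\label{eq:ell}
\frac1{\ell'(N)}=1+e^{2(N-k)},\qquad 0\le N-\ell(N)\le\tfrac12\quad\text{for }0\le N\le k.
\end{equation}
The bound follows by integrating $0\le 1-\ell'(N)\le e^{2(N-k)}$.

\section{Global Stability Analysis}

Our results hold on networks that have none of the usual sources of trouble.

\begin{defn}
A network is \emph{benign} if:
\begin{enumerate}
\item every backend is hyperbolic with $k=8000$ and has at most seven arcs;
\item every frontend has arrival rate $1000$ and at most two arcs;
\item the optimum is unique, satisfies strict complementary slackness, and is locally asymptotically stable for all positive step-sizes.
\end{enumerate}
\end{defn}

The inflow to a backend is then at most $7000<\ell(k)$ under every routing. The following is our main result.

\begin{thm}\label{thm:main}
There is an absolute constant $\eta_0$ with the following property. For every language $\mathcal L\in\mathrm{EXPSPACE}$, there is a polynomial-time map from strings $y$ to benign networks such that, for all step-sizes $\eta_i\ge\eta_0$:
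\begin{enumerate}
\item if $y\in\mathcal L$, then DGD-LB is globally stable;
\item if $y\notin\mathcal L$, then some solution has $\limsup_{t\to\infty}\|\boldsymbol N(t)-\boldsymbol N^*\|_\infty\ge990$.
\end{enumerate}
If $\mathcal L\in\mathrm{PSPACE}$, the latencies can be taken polynomially bounded in $|y|$.
\end{thm}

We postpone the proof to Section~\ref{sec:proof} and first discuss its consequences. The space hierarchy theorem gives $\mathrm{PSPACE}\ne\mathrm{EXPSPACE}$, and certificates of polynomial length can be enumerated in polynomial space. Hence the next statement needs no complexity assumption.

\begin{cor}
Consider a sufficient condition for global stability that can be checked in polynomial space, possibly with the help of a certificate of polynomial length. For every fixed step-size $\eta\ge\eta_0$, the condition fails on some globally stable benign network.
\end{cor}

The same construction shows that a long simulation is poor evidence of instability.

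\begin{thm}\label{thm:slow}
For every $p\ge2$ there is a benign network with $\operatorname{poly}(p)$ nodes and latencies at most $2^{O(p)}$ such that the following holds for all $\eta_i\ge\eta_0$. DGD-LB is globally stable, but some solution with initial workloads at most $6000$ has $\|\boldsymbol N(t)-\boldsymbol N^*\|_\infty\ge990$ at a time $t\ge2^{2^p}$.
\end{thm}

The oscillations can also be made expensive.

\begin{thm}\label{thm:latency}
In Theorem~\ref{thm:main}, one can add two hyperbolic backends and one frontend of larger size, and redirect or add a bounded number of arcs, so that for all $\eta_i\ge\eta_0$ every solution has cost $\OPT$ if $y\in\mathcal L$, while some solution has cost at least $1.4\OPT$ if $y\notin\mathcal L$.
\end{thm}

Finally, let $\sigma_j=-\ell_j''/(\ell_j')^2$, with derivatives evaluated at $N_j^*$. The single-frontend condition of \citet{bmw} asks that the loop gains $2\tau_{ij}\eta_i\lambda_i\sigma_j/\ell_j'$ be less than one. Making even their aggregate small does not make the global question easier.

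\begin{prop}\label{prop:gain}
Fix $\alpha>0$. Theorem~\ref{thm:main} remains true with a common arrival rate $R$, $k=8R$ servers, and a threshold $\eta_0$ that depend on the instance, and with the additional guarantee that, when $\eta_i=\eta_0$ for all $i$,
\[
2\,\boldsymbol\eta^\top\boldsymbol\lambda\cdot\max_{ij}\tau_{ij}\cdot\max_j\frac{\sigma_j}{\ell_j'}<\alpha.
\]
\end{prop}

\section{Gate Networks}\label{sec:gates}

Let $\eps=10^{-3}$, let $R$ be a positive multiple of $1000$, and let $k=8R$. We take $R=1000$ except in Proposition~\ref{prop:gain}. Put $\pi_0=e^{-(4+6\eps)R}$, let $\gamma$ be the power of two in $[2\pi_0,4\pi_0)$, and set $\eta_0=40/\gamma$. Note that $\gamma<1/20$.

A \emph{gate network} is a directed multigraph without loops and with out-degrees at most four. Each edge $e$ has an integer \emph{lag} $L_e\ge2$. Each vertex, or \emph{gate}, $v$ has a threshold $m_v$ and is one of three types: a \emph{relay} (one in-edge, $m_v=1$), an $\OR$ (two in-edges, $m_v=1$), or an $\AND$ (two in-edges, $m_v=2$).

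We turn it into a load balancing network as follows. Each gate is a hyperbolic backend with $k$ servers. Each edge $e=(u,v)$ is a frontend of rate $R$ with two arcs: one to its \emph{home} $u$, with latency $L_e/2$, and one to $v$, with latency $L_e/2+\gamma$. We add frontends of rate $R$, each with a single arc of latency one, until every gate $v$ is the home of exactly $6-m_v$ frontends.

Let $h_v=(6-m_v)R$ and $z_v=(N_v-h_v)/R$. For $e=(u,v)$, let $\xi_e(t)=x_{ev}(t-L_e/2)$. By \eqref{eq:ell}, while $N_v\le k$,
\begin{equation}\label{eq:z}
\dot z_v=I_v-z_v+\delta_v,\qquad
I_v(t)=\sum_{e\text{ into }v}\xi_e(t-\gamma)-\sum_{e\text{ out of }v}\xi_e(t),\qquad 0\le\delta_v\le\frac\eps2.
\end{equation}

We call $v$ \emph{warm} if $z_v>m_v-3\eps$ and \emph{hot} if $z_v\ge m_v-2\eps$. Writing $\pi_v=e^{2(N_v-k)}$, we have $\pi_v\le\pi_0$ if $v$ is not warm and $\pi_v>7\pi_0$ if $v$ is hot. Unless the motion would leave $[0,1]$,
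\begin{equation}\label{eq:xi}
\dot\xi_e(t)=\frac{\eta_e}2\bigl(\pi_u(t-L_e)-\pi_v(t-L_e-\gamma)-\gamma\bigr).
\end{equation}
The bracket is at most $-\gamma/2$ if $u$ is observed not warm. It is at least $\gamma/2$ if $u$ is observed hot and $v$ is observed not warm. Thus a frontend stays home unless its home is congested. Proofs of all lemmas are in Appendix~\ref{app:proofs}.

\begin{lem}\label{lem:optimum}
Sending all traffic home is the unique optimum. It satisfies strict complementary slackness, has $h_v\le N_v^*\le h_v+1/2$, and is locally asymptotically stable for all positive step-sizes. Every solution along which no gate is warm after some time converges to it.
\end{lem}

In particular, gate networks with $R=1000$ are benign. From now on $\eta_i\ge\eta_0$. An edge is \emph{off} (respectively \emph{on}) at time $t$ if $\xi_e=0$ (respectively $\xi_e=1$) throughout $[t-\gamma,t]$.

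\begin{lem}[Switching Rules]\label{lem:rules}
Every solution eventually satisfies $z_v\le2+\eps$ for all $v$, and this bound persists. Whenever the dynamics and this bound are in force, the following hold for each edge $e=(u,v)$ and each gate $v$.
\begin{itemize}
\item[(E1)] If $u$ is not warm on $[t-L_e-\frac15,t-L_e]$, then $e$ is off at $t$.
\item[(E2)] If $u$ is hot and $v$ is not warm on that interval, then $e$ is on at $t$.
\item[(G1)] If $I_v\le m_v-1$ on $[t-\frac45,t]$, then $v$ is not warm at $t$.
\item[(G2)] If $I_v\ge m_v$ on $[t-9,t]$, then $v$ is hot at $t$.
\item[(G3)] Suppose $I_v\le m_v-1$ on $[a-10,a]$, $I_v\le m_v$ on $[a,a+1]$, and $I_v\ge m_v$ on $[a+1,b]$, where $b\ge a+11$. Then for some $a'\in[a+1,a+10]$, $v$ is not warm on $[a,a']$ and is hot on $[a'+\frac12,b]$.
\item[(C)] If $v$ is warm at $t$, then at least $m_v$ of its in-edges $e=(u,v)$ have $u$ warm at some time in $[t-L_e-1,t-L_e]$.
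\end{itemize}
\end{lem}

These rules describe monotone logic, which by itself could sustain a state with all signals on. The next lemma is the key to excluding such states. We say that a gate \emph{excludes} an interval if it is never warm at two sufficiently late times whose difference lies in that interval.

\begin{lem}[Exclusion]\label{lem:exclusion}
Along every solution:
\begin{enumerate}
\item If a relay $A$ is fed by a relay $H$ through an edge of lag $D$, then $A$ excludes $[D-4,D+4]$.
\item Suppose $u$ excludes $[D-\rho,D+\rho]$ with $\rho\ge3$. If $v$ is an $\AND$ fed twice by $u$, with lags differing by $\rho+1$, then $v$ excludes $[D-2\rho,D+2\rho]$.
\end{enumerate}
\end{lem}

The first part is flow conservation: the single unit of flow that enters $H$ cannot keep both $H$ and $A$ warm. The second part makes the excluded interval exponentially long in the number of gates used.

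\section{Proof of Main Result}\label{sec:proof}

\subsection{Recurrences}

A \emph{recurrence} consists of integers $1\le d_1,\dots,d_q\le n$ and two Boolean circuits $f_0,f_1$ on $q$ inputs that are never both true. A \emph{run of length} $K\le\infty$ is a bit sequence $\beta_{1-n},\beta_{2-n},\dots$ with
\[
f_{\beta_r}(\beta_{r-d_1},\dots,\beta_{r-d_q})=1\qquad\text{for }1\le r\le K.
\]
The recurrence is \emph{mortal} if it has no infinite run. A mortal recurrence has no run of length $2^n$, because such a run repeats a window of $n$ bits and can be continued periodically.

\begin{lem}\label{lem:recurrence}
For every $\mathcal L\in\mathrm{EXPSPACE}$, one can compute from $y$ in polynomial time a recurrence, with $n$ in binary, that is mortal if and only if $y\in\mathcal L$. If $\mathcal L\in\mathrm{PSPACE}$, then $n$ can be taken polynomial in $|y|$. Moreover, for each $p\ge2$ there is a mortal recurrence with circuits of size $\operatorname{poly}(p)$, with $n=2^{O(p)}$, and with a run of length $2^{2^p}$.
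\end{lem}

\subsection{The Network}

Fix a recurrence whose circuits have total size $s\ge q$. Let $M$ be the least power of two above $c_0(n+s)$, where $c_0$ is a sufficiently large absolute constant. We use the scales
\[
w=M^2,\qquad W=M^4,\qquad D=4W,\qquad \Gamma=M^5,\qquad P=M^7.
\]
All implied constants below are absolute. The network computes one bit per round of duration about $P$, and earlier bits are stored as traffic and feedback in transit.

We specify edges by \emph{shifts}, from which the lags are derived afterwards. The notation $u[a]$ denotes an edge from $u$ with shift $a$, and unspecified shifts are zero. The gates are listed in order, with $b\in\{0,1\}$.
\begin{enumerate}
\item \emph{Taps.} For $1\le i\le q$, $T_{i,b}$ is a relay fed by $B_{i,b}[d_iP-w/4]$. It represents the literal ``input $i$ equals $b$.''
\item \emph{Logic.} A monotone circuit on the taps, obtained by pushing negations to the inputs, computes $f_0,f_1$ at gates $F_0,F_1$. Relays keep the out-degrees at most four.
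\item \emph{Sampling.} $G_b=\AND(F_b,C[P])$ and $S_b=\OR(G_b,G_b[w/2])$.
\item \emph{Clock.} $X=\OR(S_0,S_1)$, followed by a relay $C$ fed by $X$.
\item \emph{Stretching.} $Y=\OR(S_0[-2W],S_1[D-2W])$, followed by a chain of $\OR$ gates. Each is fed twice by its predecessor, with shifts $0$ and $\Delta$. The successive values are $\Delta=w,w,2w,4w,\dots,W/2,W,W$, which sum to $3W$.
\item \emph{Filter.} Two relays $H$ and $A$ continue the chain, followed by $\AND$ gates. Each $\AND$ is fed twice by its predecessor, with shifts $0$ and $\rho+1$, for $\rho=4,8,\dots,W/2$. The last gate is $Z$.
\item \emph{Registers.} $B_b=\AND(S_b,Z[-bD])$, followed by a tree of relays with leaves $B_{1,b},\dots,B_{q,b}$.
\end{enumerate}
There are $O(s+\log M)\le M$ gates. The edges into the taps and the edges from $C$ are \emph{feedback edges}. All other edges go forward in the list.

Give each gate a phase $\omega_v$. The first phase is zero and each subsequent one is larger by $\Gamma$, except that $\omega_C=\omega_X+w$ and $\omega_A=\omega_H+D$. An edge $(u,v)$ with shift $a$ has lag $\omega_v-\omega_u+a$. The edges $(X,C)$ and $(H,A)$ are called \emph{short} and have lags $w$ and $D$. All other edges have $\Gamma\le|\omega_v-\omega_u|\le M^6$. Every lag is an integer between $2$ and $M^8$.

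The \emph{local time} of $v$ is real time minus $\omega_v$. In local times, the rules of Lemma~\ref{lem:rules} apply with shifts in place of lags. The one exception is that (E2) requires $v$ not to be warm at the same \emph{real} times at which $u$ is hot.

\subsection{Convergence from Every Initial State}

\begin{prop}\label{prop:converge}
If the recurrence is mortal, every solution converges to the optimum.
\end{prop}

\begin{proof}
Fix a solution. All times in this proof are local and sufficiently late.

By Lemma~\ref{lem:exclusion}, $Z$ excludes $[D-W,D+W]$. If $B_0$ is warm at $t$ and $B_1$ is warm at $t'$, then (C) makes $Z$ warm in $[t-1,t]$ and in $[t'+D-1,t'+D]$. Therefore
\begin{equation}\label{eq:Bexcl}
B_0\text{ and }B_1\text{ are never warm within }W-1\text{ of each other.}
\end{equation}

Call a tap \emph{lit for $t$} if it is warm at some time in $[t-M,t]$. Repeated use of (C) gives three facts.
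\begin{itemize}
\item[(a)] If $G_b$ is warm at $t$, the monotone circuit for $F_b$ is true on the set of taps lit for $t$.
\item[(b)] If $T_{i,b}$ is lit for $t$, then $B_b$ and $G_b$ are each warm at some time within $w$ of $t-d_iP$.
\item[(c)] If $G_0$ or $G_1$ is warm at $t$, then one of them is warm within $w$ of $t-P$.
\end{itemize}
For (b), trace back through $B_{i,b},B_b,S_b,G_b$; the displacement is at most $w/4+O(M)$. For (c), trace back through $C$, $X$, and one of $S_0,S_1$; the displacement is at most $w/2+4$.

We claim that $G_0$ and $G_1$ are never warm within $W/2$ of each other. Otherwise, take the union of the taps lit for the two times. By (b) and \eqref{eq:Bexcl}, it contains at most one of $T_{i,0},T_{i,1}$ for each $i$, so it extends to a truth assignment. By (a) and monotonicity, this assignment satisfies both $f_0$ and $f_1$, which is impossible.

Suppose now that $G_0$ or $G_1$ is warm at arbitrarily late times. Applying (c) repeatedly gives times $t_r$ and bits $\beta_r$, for $1-n\le r\le2^n$, such that $G_{\beta_r}$ is warm at $t_r$ and $|t_r-t_{r-1}-P|\le w$. Fix $r\ge1$ and let $T_{i,b}$ be lit for $t_r$. By (b), $G_b$ is warm within $(n+1)w\le W/2$ of $t_{r-d_i}$. The claim forces $b=\beta_{r-d_i}$. By (a) and monotonicity, $f_{\beta_r}(\beta_{r-d_1},\dots,\beta_{r-d_q})=1$. We have found a run of length $2^n$, contradicting mortality.

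Hence $G_0$ and $G_1$ are eventually never warm. Every gate has an in-edge and every cycle passes through one of these two gates. By (C), eventually no gate is warm, and Lemma~\ref{lem:optimum} applies.
\end{proof}

\subsection{Persistent Oscillations}

We next show that the network can follow a run. Timing errors must not accumulate, so the clock has to restore both the width of its pulse and the sharpness of its leading edge in every round.

\begin{prop}\label{prop:oscillate}
Suppose the recurrence has a run of length $K\le\infty$. Then there is a solution with initial workloads at most $6R$ in which, for every integer $1\le r\le K$, the gate $C$ is hot at some real time after $(r-\frac12)P$.
\end{prop}

\begin{proof}
We construct times $t_r$ with $P\le t_r-t_{r-1}\le P+40$. \emph{Round $r$} of a gate consists of its local times within $10W$ of $t_r$. A gate \emph{carries} an interval $J$ with error $E$ in a round if it is warm only within distance $E$ of $J$, and is hot at the points of $J$ at distance at least $E$ from its ends. It \emph{rises at $a$} if it is not warm in the round up to time $a$ and is hot from $a+\frac12$ on, until a time that we specify.

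The induction hypothesis for $r$ concerns real times up to $t_r+P/2$:
\begin{itemize}
\item[(i)] Gates are warm only in rounds $j\le r$.
\item[(ii)] In each round $1-n\le j\le r$, the registers $B_{i,\beta_j}$ carry $t_j+[0,3w/2]$ with error $20M$, and the registers $B_{i,1-\beta_j}$ are not warm.
\item[(iii)] In round $r$, $C$ rises at $t_r$, stays hot until $t_r+w-20$, and is not warm after $t_r+w+2$.
\end{itemize}

\paragraph{Initial condition.} Put $t_j=(j-\frac12)P$ for $1-n\le j\le0$. For $t\le0$, let the workloads equal $\boldsymbol N^*$ except for continuous, piecewise linear pulses with $z\le1$ that realize (ii) and (iii). Let the routing history solve the frontend equations, starting from $\boldsymbol x^*$ before the first pulse. Every lag is within $O(M^6)$ of a multiple of $P$, so (E1) shows that all edges are off on $[-P/4,0]$. Thus the backend equations hold from time $-P/4$ on, and the frontend equations hold at all times. The hypothesis holds for $r=0$.

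Assume it for some $r<K$. Let $\hat t=t_r+P$ and $\beta=\beta_{r+1}$, and center round $r+1$ at $\hat t$ for now. We assign an ideal interval $J_v$ to each gate. The tap $T_{i,b}$ gets $[-w/4,5w/4]$ if $b=\beta_{r+1-d_i}$, and the empty set otherwise. The edges from $C$ supply $[0,w]$. Going down the list, we shift the incoming intervals and take their union at relays and $\OR$ gates, and their intersection at $\AND$ gates. Then $J_{F_\beta}=[-w/4,5w/4]$ and
\begin{gather*}
J_{G_\beta}=[0,w],\qquad J_{S_\beta}=J_X=J_C=J_{B_\beta}=[0,3w/2],\\
J_H=J_A=\beta D+[-2W,W+3w/2],\qquad J_Z\supseteq\beta D+[-W/2,W].
\end{gather*}
The intervals of $F_{1-\beta}$, $G_{1-\beta}$, $S_{1-\beta}$, and $B_{1-\beta}$ are empty. At $S_\beta$ and along the stretching chain, the two incoming intervals overlap in length at least $w/2$.

\paragraph{Step 1: Where gates can be warm.} We claim that, at real times in $(t_r+P/2,t_r+7P/4]$, gate $v$ is warm only at local times within $O(M)$ of $\hat t+J_v$. Since all lags exceed one, we may use induction on time in unit steps.

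Suppose $v$ is warm at such a time, and trace back along an edge using (C). By (i) or the induction on time, we arrive in some round $j\le r+1$. The lag of the edge is $aP+O(M^6)$, where $a=0$ for forward edges, $a=1$ for edges from $C$, and $a=d_i$ for edges into $T_{i,b}$. Over $O(n)$ rounds the times $t_j$ deviate from exact spacing $P$ by $O(M)$, so necessarily $j=r+1-a$. Every edge therefore connects the intended rounds.

By (ii), the claim holds at the taps with error $O(M)$. By (C), each subsequent gate adds at most one to the error. At $G_\beta$ the error is reset to $3$ by (iii), so it is at most $M+3$ at all later gates.

\paragraph{Step 2: Edges do not interfere.} Let $e=(u,v)$ be an edge that is not short. Consider round $r+1$ and the preceding $n$ rounds, and measure real time from $\hat t$ modulo $P$. Gate $u$ is warm only at times $\omega_u+O(W)$, and $v$ only at times $\omega_v+O(W)$. By (E1), $e$ is off except at times $\omega_v+O(W)$. Since $\Gamma\le|\omega_u-\omega_v|\le M^6$, these two ranges are disjoint. Thus $e$ is off throughout round $r+1$ of $u$, and $v$ is not warm when $u$ is warm.

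For the short edge $(H,A)$, Step~1 confines the warm times of $H$ in this round to a real interval of length $3W+O(w)<D-2$. By (E1) and (C), the edge is off and $A$ is not warm until that interval has ended.

\paragraph{Step 3: Where gates are hot.} By Step~2, we can apply (E2) and (G2) down the list to all gates except $X$ and $C$. Each gate loses at most $10$ at each end of its hot interval. The accumulated error is $O(M)$, which is too small to destroy the overlaps of length $w/2$.

In particular, the edge from $F_\beta$ is on throughout $\hat t+[-w/8,9w/8]$. By (iii), $G_\beta$ carries $\hat t+[0,w]$ with error $20$. The error inherited from earlier rounds has thus been discarded. The later gates other than $X$ and $C$, including the registers, carry $\hat t+J_v$ with error at most $10M+20$.

\paragraph{Step 4: Restoring the clock.} We follow the leading edge along $C\to G_\beta\to S_\beta\to X\to C$. Suppose the tail of one of these edges rises at $a$, where $a=\hat t$ after shifting for the first edge. By (C), the head is not warm up to its local time $a$. By (E1) and (E2), the edge is off up to $a$ and on from $a+1$. The other input of $G_\beta$ is already on. The other input of $S_\beta$ is off until $a+w/2$, and the other input of $X$ is off. The out-edge of $X$ is off until $a+w$, and the other out-edges are off by Step~2. So (G3) applies, and the head rises at a time in $[a+1,a+10]$.

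It follows that $X$ rises at some $a_X\in[\hat t,\hat t+30]$. Its input stays on until $\hat t+3w/2-20$, so $X$ stays hot until $a_X+w-10$. During this time $C$ is not yet warm, because the edge $(X,C)$ has lag $w$. This justifies (E2) for that edge, which is therefore on during $[a_X+1,a_X+w-10]$ in the local time of $C$. Hence $C$ rises at some $t_{r+1}\in[a_X+1,a_X+10]$ and stays hot until $t_{r+1}+w-20$.

In the local time of $X$, the same edge is on during $[a_X+w+1,a_X+2w-10]$. It cancels the only active input of $X$, which is off by the end of that interval by Step~1. Thus $I_X\le0$ from $a_X+w+1$ to the end of the round. By (G1), $X$ is not warm after $a_X+w+2$. By (C), $C$ is not warm after $a_X+w+3\le t_{r+1}+w+2$.

This proves (iii) for $r+1$. Since $0\le t_{r+1}-\hat t\le40$, Steps~1 and~3 give (i) and (ii).
\end{proof}

\subsection{Completing the Proofs}

When $C$ is hot, $N_C-N_C^*\ge0.998R-\frac12\ge990$. The network has polynomially many gates and its lags have $O(\log M)$ bits, so it can be built in polynomial time. Theorems~\ref{thm:main} and~\ref{thm:slow} now follow from Lemmas~\ref{lem:optimum} and~\ref{lem:recurrence} and Propositions~\ref{prop:converge} and~\ref{prop:oscillate}. If $n$ is polynomial, so is the latency bound $M^8$.

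For Proposition~\ref{prop:gain}, note that the gates and lags do not depend on $R$. At the optimum, $\pi_v\le e^{1-6R}$ and $\sigma_v/\ell_v'=2\pi_v(1+\pi_v)\le4e^{1-6R}$. Also $\eta_0\le20e^{(4+6\eps)R}$. The displayed quantity is therefore $O(RM^9e^{-1.99R})$, which is below $\alpha$ for a suitable $R=O(\log M)$.

Theorem~\ref{thm:latency} is proved in Appendix~\ref{app:latency}.

\section{Conclusions}

For step-sizes above a constant, global stability of DGD-LB is EXPSPACE-hard even on homogeneous, overprovisioned networks. Closed-form conditions and short certificates can therefore be sufficient, but they cannot be exact.

Our networks rely on locality constraints and on arcs that are unused at the optimum. It would be interesting to know whether hardness persists on complete networks with geographic latencies, or when every arc carries flow. Whether the general problem is decidable also remains open.

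\appendix

\section{Proof of Theorem~\ref{thm:latency}}\label{app:latency}

Let $\Lambda=RM^8$. Add hyperbolic backends $U$ and $V$ with $k_U=\Lambda+3R$ and $k_V=2\Lambda w/P$ servers. Add a \emph{large} frontend of rate $\Lambda$, with an arc to its home $U$ of latency $w/2$ and an arc to $V$ of latency $w/2+\gamma$. Place $U$ last in the list of gates, as a relay fed by $C$ with shift zero. The frontend of this edge replaces a single-arc frontend of $C$.

Define warm and hot for $U$ and $V$ by the same values of workload minus number of servers as before. Then $z_U=(N_U-\Lambda)/R$ satisfies \eqref{eq:z}, with its out-edge weighted by $\Lambda/R$. Rules (E1) and (E2) hold for both new edges, and (G1) and (C) hold for $U$. Rule (G2) holds for $U$ provided $z_U\ge-5$ at the start of the interval.

The proofs of Lemma~\ref{lem:optimum} and Proposition~\ref{prop:converge} are unchanged, with $N_V^*=0$. So if $y\in\mathcal L$, every solution converges and has cost $\OPT$.

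If $y\notin\mathcal L$, start $U$ and $V$ at the optimum. The proof of Proposition~\ref{prop:oscillate} still applies, because the edge $(C,U)$ is off during the rounds of $C$. Consider a round $r\ge1$ in the local time of $U$. By (C), $U$ is warm only in $[t_r,t_r+w+3]$, so the large edge is off outside $[t_r+w,t_r+2w+4]$. Between rounds, $\dot z_U\ge-z_U$ for a time at least $P/2$, starting from $z_U\ge-M^8$. Hence $z_U\ge-5$ at $t_r$, and $U$ is hot on $[t_r+10,t_r+w-20]$.

Suppose $V$ is not warm at $t_r$, which is true for $r=1$. It receives nothing until $t_r+w$, so by (E2) the large edge is on during $[t_r+w+11,t_r+2w-20]$. Thus $V$ receives $(1+o(1))\Lambda w$ requests in this round, where $o(1)$ refers to $M\to\infty$. Its processing rate satisfies
\[
\min(N,k_V)-\tfrac12\le\ell_V(N)\le k_V+1.
\]
Therefore $N_V$ reaches $(1+o(1))\Lambda w$ and then falls at rate $(1+o(1))k_V$ to the level $k_V$. This takes time $(\frac12+o(1))P$. After a further $O(1)$ time, $N_V<k_V/2$, so $V$ is not warm at $t_{r+1}$. By induction this happens in every round, and the time average of $N_V$ is at least $(\frac14-o(1))\Lambda w$.

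The large frontend always has at least $\Lambda w/2$ requests in transit, so the cost is at least $(\frac34-o(1))\Lambda w$. On the other hand,
\[
\OPT\le\Lambda w/2+\Lambda+O(RM^9)=\bigl(\tfrac12+o(1)\bigr)\Lambda w.
\]
The ratio exceeds $1.4$ when $c_0$ is large enough. \qed

\section{Proofs of Results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:optimum}}

When all traffic goes home, $N_v^*=\ell^{-1}(h_v)\in[h_v,h_v+\frac12]$ by \eqref{eq:ell}, and no gate is warm. The gradient of every unused arc then exceeds that of the corresponding home arc by at least $\gamma/2$. As a function of $\boldsymbol x$, the objective is convex with partial derivatives $\lambda_ig_{ij}$. Its derivative is strictly positive in every nonzero feasible direction, so this routing is the unique optimum.

While no gate is warm, \eqref{eq:xi} shows that each $\xi_e$ decreases at a rate bounded away from zero until it vanishes. Suppose the initial condition is within $\delta$ of the optimum. Until some gate becomes warm, each inflow stays within $4R\delta$ of $h_v$. Since $\ell'\ge\frac12$ on $[0,k]$, each workload stays within $8R\delta$ of $N_v^*$. For small $\delta$, no gate ever becomes warm, which gives local stability.

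Finally, if no gate is warm after some time, then $\boldsymbol x=\boldsymbol x^*$ eventually. From then on $\dot N_v=h_v-\ell(N_v)$, and $N_v\to N_v^*$. \qed

\subsection{Proof of Lemma~\ref{lem:rules}}

If $N_v\ge k$, then $\dot N_v\le7R-\ell(k)\le-R+\frac12$. So eventually $N_v\le k$ and $\dot z_v\le2+\eps/2-z_v$, which gives the first claim. Also $m_v-z_v\le6$ because $N_v\ge0$.

Under the hypothesis of (E1) or (E2), equation \eqref{eq:xi} moves $\xi_e$ toward the relevant endpoint at speed at least $\eta_0\gamma/4=10$ throughout $[t-\frac15+\gamma,t]$. It reaches that endpoint by time $t-\frac1{10}+\gamma<t-\gamma$.

For (G1), equation \eqref{eq:z} gives
\[
z_v(t)\le m_v-1+\eps/2+(2+\eps)e^{-4/5}<m_v-3\eps.
\]

Whenever $I_v\ge m_v$, the function $e^t(m_v-z_v(t))$ is nonincreasing. Since $6e^{-9}<2\eps$, this proves (G2).

For (G3), the first hypothesis gives $m_v-z_v(a)\ge1-\eps/2-(2+\eps)e^{-10}>0.99$. The second gives $m_v-z_v\ge0.99/e-\eps/2>3\eps$ on $[a,a+1]$. Let $a'$ be the first later time at which $m_v-z_v=3\eps$. By (G2), $a'\le a+10$. On $[a'+\frac12,b]$ we have $m_v-z_v\le3\eps e^{-1/2}<2\eps$.

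If the conclusion of (C) fails, then by (E1) all but at most $m_v-1$ in-edges are off throughout $[t-\frac45,t]$. By (G1), $v$ is not warm at $t$. \qed

\subsection{Proof of Lemma~\ref{lem:exclusion}}

For part 1, let $e=(H,A)$. Then $I_H(t)\le1-\xi_e(t)$ and $I_A(t+\gamma)\le\xi_e(t)$. Adding the two equations \eqref{eq:z}, the sum $\zeta(t)=z_H(t)+z_A(t+\gamma)$ satisfies $\dot\zeta\le1+\eps-\zeta$. Hence $\zeta\le1+2\eps$ eventually. So when one summand exceeds $1-3\eps$, the other is below $5\eps$.

Every relay satisfies $\dot z\le1+\eps/2-z$. During the next $5+\gamma$ time units, the smaller summand therefore stays below
\[
1+\eps/2-(1-5\eps)e^{-5-\gamma}<1-3\eps.
\]
Thus $H$ and $A$ are never warm at late real times within $5$ of each other.

If $A$ were warm at $t_1$ and $t_2$ with $|t_2-t_1-D|\le4$, then (C) would make $H$ warm at a time in $[t_2-D-1,t_2-D]\subseteq[t_1-5,t_1+4]$. This is a contradiction.

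For part 2, suppose $v$ is warm at two times with difference $D+y$, where $|y|\le2\rho$. Apply (C) to both in-edges at both times. For each $j\in\{-1,0,1\}$, this gives two warm times of $u$ whose difference is within $1$ of $D+y+j(\rho+1)$. Since $\rho\ge3$, some choice of $j$ has $|y+j(\rho+1)|\le\rho-1$. This contradicts the assumption on $u$. \qed

\subsection{Proof of Lemma~\ref{lem:recurrence}}

Take a deterministic one-tape machine that decides $\mathcal L$ and repeats its final configuration after halting. Choose a power of two $\nu\ge4$, proportional to its space bound, such that on input $y$ it uses at most $\nu$ cells and halts within $2^\nu-1$ steps.

We first define a recurrence on symbols $(a_j,c_j,\kappa_j,\theta_j,u_j)$. The fields are an address modulo $\nu$, a counter bit, a carry bit, a reset bit, and a tape cell that may include the head state. The first four evolve by
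\begin{gather*}
a_j=a_{j-1}+1\bmod\nu,\\
c_j+2\kappa_j=c_{j-\nu}+\begin{cases}1,&a_j=0,\\\kappa_{j-1},&a_j\ne0,\end{cases}
\qquad
\theta_j=\begin{cases}\kappa_{j-1},&a_j=0,\\\theta_{j-1},&a_j\ne0.\end{cases}
\end{gather*}
If $\theta_j=1$, then $u_j$ is cell $a_j$ of the initial configuration. Otherwise, $u_j$ is the machine's local update of $(u_{j-\nu-1},u_{j-\nu},u_{j-\nu+1})$. In this update, neighbors beyond the ends of the tape are blank, and illegal triples produce a blank. The new symbol is declared undefined if $u_j$ contains the accepting state.

In any infinite run, the addresses divide the sequence into rows of length $\nu$. Each row increments the counter of the previous row modulo $2^\nu$. After each overflow, the next row contains the initial configuration, and the following $2^\nu-1$ rows contain its successors. Thus no infinite run exists if the machine accepts. If it rejects, starting just after an overflow gives an infinite run.

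To pass to bits, write a symbol as $b_1\cdots b_m$ and encode it by the block $110\,b_10\,b_20\cdots b_m0$, of length $Q=2m+3$. In a concatenation of blocks, $11$ occurs exactly at the starts of blocks. Use the lags $1,\dots,2Q$ and $(\nu-2)Q+1,\dots,(\nu+2)Q$, and put $n=(\nu+2)Q$.

The circuit $f_b$ first checks that the last $2Q$ bits occur in some concatenation of blocks. This determines the position of the next bit within its block. It then reads the four required symbols and checks that the new symbol is defined and that its block has $b$ in that position. Consecutive windows of $2Q$ bits share an occurrence of $11$, so they agree on the block boundaries. Hence infinite runs of the bit recurrence are, after a finite prefix, encodings of infinite runs of the symbol recurrence. Conversely, every such encoding is a run. The circuits have size polynomial in $|y|$ and $\log\nu$.

For the last claim, take $\nu=2^p$ and keep only the address, counter, and carry. Declare the new symbol undefined when the counter overflows. This recurrence is mortal, and starting from a zero counter gives a run longer than $2^\nu$. \qed

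\end{document}
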